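# A SHORT PROOF OF EXACT PENALIZATION IN CONVEX COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke [*SIAM J. Control Optim.*, 29 (1991), pp. 968–998] studies the minimization of $f+h\circ g$ in finite dimensions, where $f$ is lower semicontinuous, $g$ is locally Lipschitz, and $h$ is lower semicontinuous and convex. His theorem states that a local minimizer satisfying the basic constraint qualification remains a local minimizer when $h$ is replaced by its infimal convolution with a large multiple of the norm. A short, self-contained proof of this theorem is given, under the same hypotheses. One auxiliary function is minimized, and its stationarity conditions in three separate variables contradict the constraint qualification. No subdifferential sum rule, variational principle, or error bound is used, and the minimizer need not be strict. The paper closes with a review of earlier approaches.

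**Key words.** exact penalty functions, convex composite optimization, constraint qualification, calmness

**AMS(MOS) subject classifications.** 49J52, 90C30, 90C46

## 1. Introduction.

Exact penalty functions go back to Eremin [8] and Zangwill [19], who showed that suitable convex programs can be solved by adding a finite multiple of the constraint violation to the objective. Burke [3] made these functions the starting point for the theory of constrained optimization. A central question in that development is when a finite penalty parameter exists. Burke's general answer in finite dimensions [3, Thm. 2.5], which extends a result of Burke and Poliquin [4], concerns the problem

$$(\mathcal Q)\qquad \text{minimize}\quad q(x):=f(x)+h(g(x)).$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $g:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz, and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex. These assumptions are in force throughout. Given a norm $\|\cdot\|$ on $\mathbb R^m$, set

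$$h_\alpha(w):=\inf_{z\in\mathbb R^m}\{h(z)+\alpha\|w-z\|\},\qquad q_\alpha:=f+h_\alpha\circ g .$$

The theorem says that a local solution to $\mathcal Q$ satisfying the constraint qualification (3.1) below is a local minimizer of $q_\alpha$ for all large $\alpha$. Its proof in [3] occupies an appendix and draws on three lemmas from [4] and on the subdifferential calculus of Rockafellar [17].

Our purpose is to prove this theorem directly. Three things make it delicate: $f$ is not Lipschitz, $g$ is not differentiable, and the minimizer need not be strict. We meet the first two by giving each of $f$, $h$, and $g$ a variable of its own. The variables are coupled by a Euclidean distance, which is smooth at the points where it has to be differentiated. We meet the third by anchoring the auxiliary problem at a point where exactness fails. These devices are familiar individually, and their sources are given in §4. The contribution is their combination in the single function (3.4).

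In §2 we prove two elementary forms of Fermat's rule. The theorem and its consequences are established in §3, and §4 compares the argument with earlier ones. The Appendix shows that one of the lemmas used in [3], which our proof does not need, fails as stated.

Our notation follows [3]. The Euclidean norm is written $|\cdot|$, and $\psi(\cdot|C)$ is the indicator function of $C$. The Clarke *tangent cone* to a set $E$ at $e\in E$ is

$$T(e|E):=\Big\{\tau:\ \limsup_{w\to e,\ t\downarrow0}\frac{\operatorname{dist}(w+t\tau|E)-\operatorname{dist}(w|E)}{t}=0\Big\},$$

and the *normal cone* $N(e|E)$ is its polar. These cones do not depend on the norm, and for convex $E$ one has $N(e|E)=\{\nu:\langle\nu,e'-e\rangle\le0\text{ for all }e'\in E\}$ [5, §2.4]. With $\operatorname{epi}(f):=\{(\mu,x):f(x)\le\mu\}$, the *asymptotic subdifferential* of $f$ at $x\in\operatorname{dom}(f)$ is

$$\partial^\infty f(x):=\{v:(0,v)\in N((f(x),x)|\operatorname{epi}(f))\}.$$

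Since $\operatorname{epi}(h)$ is convex, these definitions give

$$\partial^\infty h(z)=N(z|\operatorname{dom}(h)).\tag{1.1}$$

By Rademacher's theorem, $g$ is differentiable almost everywhere. Its *generalized Jacobian* $\partial g(x)$ is the convex hull of all limits of Jacobians $g'(x_i)$ with $x_i\to x$. This set is nonempty and compact.

## 2. The fundamentals: two forms of Fermat's rule.

Both lemmas of this section are standard. Each involves only one nonsmooth object, and each is proved from the definitions above.

**LEMMA 2.1.** *Let $F$ be a function with values in $\mathbb R\cup\{+\infty\}$, and let $x_k\to\bar x$ with $F(x_k)\to F(\bar x)<+\infty$. Suppose that $x_k$ is a local minimizer of $\lambda_kF+\phi_k$, where $\lambda_k\downarrow0$ and $\phi_k$ is differentiable at $x_k$. If $\nabla\phi_k(x_k)\to-v$, then $v\in\partial^\infty F(\bar x)$.*

*Proof.* Put $E:=\operatorname{epi}(F)$, $e_k:=(F(x_k),x_k)$, and $\bar e:=(F(\bar x),\bar x)$. Then $e_k$ is a local minimizer over $E$ of $(\mu,x)\mapsto\lambda_k\mu+\phi_k(x)$, and the gradients $\nu_k$ of these functions at $e_k$ converge to $(0,-v)$.

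Let $\tau\in T(\bar e|E)$ and $\eta>0$. For large $k$ and small $t>0$, the set $E$ contains a point within $\eta t$ of $e_k+t\tau$. Comparing this point with $e_k$ and letting $t\downarrow0$ gives $\langle\nu_k,\tau\rangle\ge-\eta|\nu_k|$. Now let $k\to\infty$ and then $\eta\downarrow0$ to obtain $\langle(0,v),\tau\rangle\le0$. □

**LEMMA 2.2.** *Let $p_k\to\bar x$. Suppose that $p_k$ is a local minimizer of $\theta_k(p):=\phi_k(p,g(p))$, where $\phi_k$ is continuously differentiable near $(p_k,g(p_k))$. If $\nabla\phi_k(p_k,g(p_k))\to(v,y)$, then $v+A^Ty=0$ for some $A\in\partial g(\bar x)$.*

*Proof.* Fix $d\in\mathbb R^n$. Arbitrarily near $p_k$ there are points $p$ at which $g$ is differentiable and $\langle\nabla\theta_k(p),d\rangle\ge-1/k$. Otherwise, integration along almost every line parallel to $d$, followed by continuity, would give $\theta_k(p_k+td)\le\theta_k(p_k)-t/k$ for small $t>0$.

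Choose such points $p_k'$ so close to $p_k$ that $p_k'\to\bar x$ and $\nabla\phi_k(p_k',g(p_k'))\to(v,y)$. The bounded sequence $g'(p_k')$ has a cluster point $A\in\partial g(\bar x)$, and the classical chain rule gives $\langle v+A^Ty,d\rangle\ge0$. As $d$ is arbitrary, the compact convex set $v+\partial g(\bar x)^Ty$ cannot be strictly separated from the origin. It therefore contains the origin. □

## 3. Exact penalization for $\mathcal Q$.

We can now prove Burke's theorem.

**THEOREM 3.1** (Burke [3, Thm. 2.5]). *Let $f$ be lower semicontinuous, $g$ locally Lipschitz, and $h$ lower semicontinuous and convex. Let $\bar x\in\operatorname{dom}(q)$ be a local solution to $\mathcal Q$ at which*

$$\left[\begin{array}{c}0\in\partial^\infty f(\bar x)+\partial g(\bar x)^Ty\\ y\in N(g(\bar x)|\operatorname{dom}(h))\end{array}\right]\ \Longrightarrow\ y=0.\tag{3.1}$$

*Then there are $\bar\alpha>0$ and a neighborhood $U$ of $\bar x$ such that*

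$$f(x)+h(z)+\bar\alpha\|g(x)-z\|\ge q(\bar x)\qquad\text{for all }x\in U,\ z\in\mathbb R^m.\tag{3.2}$$

*Consequently, $\bar x$ minimizes $q_\alpha$ on $U$ for every $\alpha\ge\bar\alpha$.*

*Proof.* The last assertion follows from (3.2), which gives $q_\alpha(x)\ge q(\bar x)\ge q_\alpha(\bar x)$ for $x\in U$. To prove (3.2), we may use the Euclidean norm and translate so that $\bar x=0$, $g(0)=0$, and $f(0)=h(0)=0$. Let $B$ be a closed ball about $0$ on which $q\ge0$.

If (3.2) fails for every $\bar\alpha$ and $U$, then there are $a_k\to0$ in $B$ and $b_k\in\mathbb R^m$ with

$$f(a_k)+h(b_k)+k|g(a_k)-b_k|<0.\tag{3.3}$$

For $(x,z,p)\in B\times\mathbb R^m\times B$, put $r(x,z,p):=|(p-x,\ g(p)-z)|$ and

$$\Phi_k(x,z,p):=\frac{f(x)+h(z)}{k}+r(x,z,p)+|p-a_k|^2.\tag{3.4}$$

By (3.3), $\Phi_k(a_k,b_k,a_k)<0$.

*Minimization.* The function $f$ is bounded below on $B$, the convex function $h$ has an affine minorant, and $|z|\le\max_B|g|+r$. Hence $f(x)+h(z)\ge-M(1+r)$ for some constant $M>0$, and so

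$$\Phi_k\ge(1-M/k)\,r+|p-a_k|^2-M/k.\tag{3.5}$$

For $k>M$, the lower semicontinuous function $\Phi_k$ therefore has compact level sets. Let $(x_k,z_k,p_k)$ be a minimizer and set $r_k:=r(x_k,z_k,p_k)$.

The minimum value is negative. By (3.5), $r_k\to0$ and $p_k-a_k\to0$, so $(x_k,z_k,p_k)\to0$. By (3.4),

$$f(x_k)+h(z_k)<0.$$

Together with lower semicontinuity, this forces $f(x_k)\to0$ and $h(z_k)\to0$. It also shows that $r_k>0$, since $r_k=0$ would give $z_k=g(x_k)$ and $q(x_k)<0$. Passing to a subsequence, we may assume that

$$(v_k,y_k):=\frac{(p_k-x_k,\ g(p_k)-z_k)}{r_k}\longrightarrow(v,y),\qquad |(v,y)|=1.$$

*Stationarity.* For large $k$ the points $x_k$ and $p_k$ are interior to $B$. Since $r_k>0$, the norm defining $r$ is smooth near the minimizer. We vary one variable at a time.

- The gradient of $r$ in $x$ is $-v_k$. Lemma 2.1 gives $v\in\partial^\infty f(0)$.
- The gradient of $r$ in $z$ is $-y_k$. Lemma 2.1 and (1.1) give $y\in N(0|\operatorname{dom}(h))$.
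- The point $p_k$ locally minimizes $\phi_k(p,g(p))$, where $\phi_k(p,w):=|(p-x_k,\ w-z_k)|+|p-a_k|^2$. Here $\nabla\phi_k(p_k,g(p_k))=(v_k+2(p_k-a_k),\ y_k)\to(v,y)$. Lemma 2.2 gives $v+A^Ty=0$ for some $A\in\partial g(0)$.

By (3.1), $y=0$. Then $v=-A^Ty=0$, contradicting $|(v,y)|=1$. □

*Remarks.* (1) In [3], condition (3.1) is written as an equivalence. The reverse implication always holds. Note also that (3.2) at $x=\bar x$ shows $h_\alpha$ to be finite everywhere for $\alpha\ge\bar\alpha$.

(2) The quadratic term in (3.4) vanishes at the offending point $a_k$. It thus localizes the minimizers while keeping the minimum negative. This is why nonstrict solutions require no separate treatment.

(3) Convexity of $h$ is used only for the affine minorant and for (1.1). The same proof applies to any lower semicontinuous $h$ satisfying $h\ge-c(1+|\cdot|)$ for some $c$, provided that $N(g(\bar x)|\operatorname{dom}(h))$ is replaced by $\partial^\infty h(g(\bar x))$ in (3.1).

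The statements that accompany the theorem in [3] follow quickly from (3.2).

**COROLLARY 3.1.1.** *Under the hypotheses of Theorem 3.1, let $\alpha>\bar\alpha$. Then every minimizer $\hat x$ of $q_\alpha$ on $U$ satisfies $q(\hat x)=q(\bar x)$. In particular, if $\bar x$ is a strict local minimizer of $q$, then it is a strict local minimizer of $q_\alpha$.*

*Proof.* We have $q_\alpha(\hat x)=q(\bar x)$, so there are $z_j$ with $f(\hat x)+h(z_j)+\alpha\|g(\hat x)-z_j\|\to q(\bar x)$. By (3.2), $(\alpha-\bar\alpha)\|g(\hat x)-z_j\|\to0$. Lower semicontinuity of $h$ now gives $q(\hat x)\le q(\bar x)$. The reverse inequality is (3.2) with $x=\hat x$ and $z=g(\hat x)$. □

Next let $C\subset\mathbb R^m$ be closed and convex, and consider

$$(\mathcal P)\qquad\text{minimize } f(x)\quad\text{subject to } g(x)\in C,$$

with penalty function $P_\alpha(x):=f(x)+\alpha\operatorname{dist}(g(x)|C)$, the distance being measured in $\|\cdot\|$. The problem $\mathcal P$ is *calm* at a feasible point $\bar x$ if, for some $\bar\alpha\ge0$, one has $f(x)+\bar\alpha\|u\|\ge f(\bar x)$ whenever $x$ is near $\bar x$ and $g(x)\in C+u$.

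**COROLLARY 3.1.2** (Burke [3, Cor. 2.5.1]). *Let $\bar x\in\operatorname{dom}(f)$ be a local solution to $\mathcal P$ at which (3.1) holds with $h:=\psi(\cdot|C)$. Then $\mathcal P$ is calm at $\bar x$, and there are $\bar\alpha>0$ and a neighborhood $U$ of $\bar x$ such that $\bar x$ minimizes $P_\alpha$ on $U$ for all $\alpha\ge\bar\alpha$. For $\alpha>\bar\alpha$, every minimizer $\hat x$ of $P_\alpha$ on $U$ satisfies $g(\hat x)\in C$ and $f(\hat x)=f(\bar x)$.*

*Proof.* Calmness is (3.2) with $z=g(x)-u$. Since $q_\alpha=P_\alpha$, the remaining assertions follow from Theorem 3.1 and Corollary 3.1.1. □

## 4. Historical review.

For smooth nonlinear programs, Han and Mangasarian [10] proved exactness at strict local solutions under the Mangasarian–Fromovitz condition. Burke and Poliquin [4, Thm. 3.1] treated convex composite functions with an outer function that may take infinite values, and Burke [3] gave the form proved here. The arguments known to us fall into two groups.

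The first group works with minimizers of penalized problems and is closest to ours. Burke's proof truncates $h$, localizes with two concentric balls, and identifies the subgradients of the infimal convolution. It then applies the calculus of [17] to the penalized function and bounds the resulting multipliers. Its minimizers may converge to a solution other than $\bar x$, so the constraint qualification must also be propagated to nearby points. None of these steps occurs in §3. Sequences of penalized problems also underlie the pseudonormality theory of Bertsekas and Ozdaglar [2], which concerns smooth objective and constraint functions.

The second group first proves an error bound and then applies Clarke's penalization principle for Lipschitz objectives [5, Prop. 2.4.3]; see Ioffe [12, §8.2.2]. Abbasov [1] gives a direct argument of this kind for Lipschitz objectives, assuming that the subgradients of the constraint violation stay away from zero at nearby infeasible points. Guo and Ye [9] treat certain non-Lipschitz objectives under error bound and quasi-normality conditions. We do not claim to recover the results of [1], [2], [9], whose qualification conditions differ from (3.1).

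The shortest derivation of Theorem 3.1 that we know from existing theory belongs to this second group. One passes to the epigraphs of $f$ and $h$, so that the objective becomes linear. One then verifies the coderivative criterion for metric regularity of the lifted system [18, Chap. 9], deduces an error bound, and applies Clarke's principle. This is brief only because the criterion and its calculus are quoted. Written out, it needs one perturbed minimization for the error bound, a nonsmooth sum rule whose proof is a further limiting argument, and a transfer back to the objective. The single minimization of (3.4) replaces all three.

The ingredients of (3.4) have well-known sources. Obtaining multipliers as limits from penalized problems is the method of McShane [13]. An unsquared Euclidean distance combined with a quadratic localizer, yielding a unit multiplier, is the device behind Mordukhovich's metric approximations [14] and the finite-dimensional extremal principle [15, Thm. 2.8]. Separate variables joined by a distance appear in the coupling function of Drusvyatskiy, Ioffe, and Lewis [6, §4]. Anchoring the perturbation at a point that violates the desired inequality is customary in applications of Ekeland's principle [7], notably in Ioffe [11], and is also used in [1].

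## A. Appendix.

Lemma A1 of [3] asserts that (3.1) persists at all points of $\operatorname{dom}(q)$ near $\bar x$. With the Clarke cones used there this can fail, because the Clarke normal cone need not have a closed graph. The following example uses a set due to Rockafellar [16]. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put

$$S:=\{x\in\mathbb R^3:x_3=\pm x_1x_2\},\qquad f:=\psi(\cdot|S),\qquad g(x):=x_2,\qquad h:=\psi(\cdot|\{0\}).$$

Then $q$ is the indicator function of the $x_1$-axis, and $\partial^\infty f=N(\cdot|S)$. At a point $x$ of this axis, (3.1) says that $N(x|S)$ contains no nonzero multiple of $e_2$.

Recall that the Clarke normal cone to a closed set is the closed convex hull of the limits of proximal normals [5, §2.5]. A proximal normal to $S$ is normal to one of its two sheets, and both sheets have normal line $\mathbb Re_3$ at the origin. Hence $N(0|S)\subset\mathbb Re_3$, and (3.1) holds at $0$.

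Now fix $t\ne0$. Near each point $(t,s,\pm ts)$ with $s\neq0$, the set $S$ is a smooth surface with normal line $\mathbb R(\mp s,\mp t,1)$. Letting $s\to0$ shows that $N(te_1|S)$ contains both lines $\mathbb R(0,\pm t,1)$. By convexity it contains $e_2$. Thus (3.1) fails at $te_1$ for every $t\ne0$.

Theorem 3.1 is unaffected, since the proof in §3 invokes (3.1) only at $\bar x$.

## REFERENCES

[1] M. E. ABBASOV, *The unified separation condition: A geometric constraint qualification for smooth and nonsmooth optimization*, arXiv:2609.16981, 2026.

[2] D. P. BERTSEKAS AND A. E. OZDAGLAR, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., 114 (2002), pp. 287–343.

[3] J. V. BURKE, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[4] J. V. BURKE AND R. A. POLIQUIN, *Optimality conditions for non-finite valued convex composite functions*, Math. Programming, 57 (1992), pp. 103–120.

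[5] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[6] D. DRUSVYATSKIY, A. D. IOFFE, AND A. S. LEWIS, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.

[7] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[8] I. I. EREMIN, *The penalty method in convex programming*, Soviet Math. Dokl., 8 (1966), pp. 459–462.

[9] L. GUO AND J. J. YE, *Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs*, Math. Programming, 168 (2018), pp. 571–598.

[10] S.-P. HAN AND O. L. MANGASARIAN, *Exact penalty functions in nonlinear programming*, Math. Programming, 17 (1979), pp. 251–269.

[11] A. D. IOFFE, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[12] A. D. IOFFE, *Metric regularity. Theory and applications: A survey*, arXiv:1505.07920, 2015.

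[13] E. J. MCSHANE, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[14] B. S. MORDUKHOVICH, *Maximum principle in problems of time optimal control with nonsmooth constraints*, J. Appl. Math. Mech., 40 (1976), pp. 960–969.

[15] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation* I, Springer, Berlin, 2006.

[16] R. T. ROCKAFELLAR, *Clarke's tangent cones and the boundaries of closed sets in* $\mathbb R^n$, Nonlinear Anal., 3 (1979), pp. 145–154.

[17] R. T. ROCKAFELLAR, *Extensions of subgradient calculus with applications to optimization*, Nonlinear Anal., 9 (1985), pp. 665–698.

[18] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[19] W. I. ZANGWILL, *Nonlinear programming via penalty functions*, Management Sci., 13 (1967), pp. 344–358.
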